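# Optimal Approximation Factors for Submodular Knapsack Problems with Imprecise Oracles

Claude

*Autonomous unpublished manuscript*

We study the maximization of a monotone submodular function under a knapsack constraint when the items are too numerous to inspect and must be found through an α-approximate incremental oracle. Münch and Raach (2025) proved that Wolsey's greedy algorithm then achieves the factor $1-e^{-\gamma/\alpha}$, where $e^{\gamma/\alpha}=1+\frac{1-\gamma}{\alpha}$.

We show that the best possible factor for this oracle is $2/(2\alpha+1+\sqrt{4\alpha^2+1})$, which is strictly larger for every $\alpha\ge1$. It is attained with the same oracle calls, and no randomized algorithm with sublinearly many queries exceeds it. We also determine the optimal factor for every oracle whose accuracy improves as the current set grows. Finally, for integer weights, an oracle that can be confined to a range of weights yields the factor $\frac1{1+\alpha}-\varepsilon$. If it can also average over several sets, we obtain $1-e^{-1/\alpha}-\varepsilon$, which is optimal up to $\varepsilon$.

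Keywords: *Submodular maximization, knapsack, approximate incremental oracle, query complexity*

## 1. Introduction.

Greedy algorithms for submodular maximization repeatedly look for an item that adds much value per unit of weight. When the items are routes, schedules, or other implicitly described objects, this search is an optimization problem in its own right, and often it can only be solved approximately. We ask how good a solution can be assembled from such approximate answers.

**Definition 1.** *Let $I$ be a set of $n$ **items**, and let $f\colon 2^I\to\mathbb R_{\ge0}$ be monotone increasing and submodular with $f(\emptyset)=0$. We write $f(X|R):=f(X\cup R)-f(R)$ and omit braces around single items. We are given a **capacity** $B$ and **weights** $0<w_i\le B$. A set $X$ is **feasible** if $w(X):=\sum_{i\in X}w_i\le B$.*

The problem of submodular maximization under a knapsack constraint (SMKC) is
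$$\mathrm{Opt}:=\max\{f(X): X\subseteq I,\ w(X)\le B\}.$$
We assume $\mathrm{Opt}>0$ and denote by $K$ the largest cardinality of a feasible set. We freely use that $f(X|R)$ is subadditive in $X$ and nonincreasing in $R$.

**Definition 2.** *Let $\alpha\ge1$. An item $i\notin R$ is an **α-approximate answer** for $R\subsetneq I$ if*
$$\frac{f(i|R)}{w_i}\ge\frac1\alpha\,\frac{f(o|R)}{w_o}\qquad\text{for all } o\in I\setminus R.$$
*An **α-approximate incremental oracle** gives such an answer for every $R$. More generally, an oracle with **parameters** $\alpha_0,\alpha_1,\dots$ gives an $\alpha_{|R|}$-approximate answer for every $R$.*

An algorithm knows the items, the weights, the capacity, and the accuracy of the oracle. It learns about $f$ through oracle calls and through *value queries*, which return $f(X)$ for an arbitrary set $X$. Since $n+1$ value queries simulate an exact oracle call, imprecise oracles matter chiefly when that many queries are out of reach.

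**Definition 3.** *A possibly randomized algorithm has **approximation factor** $r$ if, for every instance and every admissible oracle, it returns a feasible set of expected value at least $r\cdot\mathrm{Opt}$. It is **sublinear** if, for every fixed $B$, its worst-case number of value queries and oracle calls on instances with integer weights is $o(n)$.*

The algorithms of Münch and Raach (2025) are sublinear, as are all algorithms in this paper.

### 1.1. Results.

Our main result is that the optimal factor of a sublinear algorithm with an α-approximate incremental oracle is
$$\rho(\alpha):=\frac{2}{2\alpha+1+\sqrt{4\alpha^2+1}}$$
(Theorems 2 and 3). To attain it, only the last step of Wolsey's algorithm has to change.

Münch and Raach ask what can be guaranteed if the oracle improves from one iteration to the next. Theorems 4 and 5 give the optimal factor for all parameters $\alpha_0\ge\alpha_1\ge\cdots$. If only the answer for the empty set is imprecise, this factor is
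$$\max\Big\{\frac{2}{\alpha+2+\sqrt{\alpha^2+4}},\ \frac13\Big\},$$
whereas their guarantee tends to zero as $\alpha$ grows.

Going beyond $\rho(\alpha)$ requires a stronger oracle. For integer weights, we obtain $\frac1{1+\alpha}-\varepsilon$ if the oracle can be confined to a range of weights, and $1-e^{-1/\alpha}-\varepsilon$ if it also accepts averages of marginal gains (Theorem 6). The constant $1-e^{-1/\alpha}$ is optimal (Theorem 7). The table shows rounded values, with $\varepsilon$ omitted.

| $\alpha$ | Münch and Raach | Same oracle (optimal) | Range oracle | Averaging range oracle (optimal) |
|---|---|---|---|---|
| 1 | 0.358 | 0.382 | 0.500 | 0.632 |
| 2 | 0.209 | 0.219 | 0.333 | 0.393 |
| 5 | 0.093 | 0.095 | 0.167 | 0.181 |

### 1.2. Related work.

For unit weights and an exact oracle, the greedy algorithm has factor $1-1/e$ (Nemhauser et al. 1978). For general weights, Wolsey (1982) obtained $0.357\ldots$ by stopping at the first item that does not fit and comparing this item with the packed set. Baliga et al. (2026) give explicit instances on which Wolsey's bound is tight.

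Larger factors are known when all items can be inspected. Skipping items that do not fit and comparing with the best single item gives $0.4294\ldots$ (Baliga et al. 2026). Augmenting each greedy prefix by the best fitting item gives $1/2$ (Yaroslavtsev et al. 2020), and $1/2-\varepsilon$ is possible with $O_\varepsilon(n)$ value queries (Li et al. 2022). Partial enumeration gives $1-1/e$ (Sviridenko 2004), a factor that Jiang et al. (2026) reach with $O(n^2)$ queries. We do not improve these results. By Theorem 3, none of these factors is attainable by a sublinear algorithm, even with an exact incremental oracle.

For α-approximate oracles, Goundan and Schulz (2007) proved the factors $1-e^{-1/\alpha}$ for unit weights and $\frac1{1+\alpha}$ for matroids. Cellinese et al. (2018) obtained $\frac12(1-e^{-1/\alpha})$ for a generalization of SMKC. To our knowledge, the best previous bound for SMKC in this setting is that of Münch and Raach (2025).

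We use several existing ideas. Algorithm 1 augments a greedy prefix, as Yaroslavtsev et al. (2020) do, but with an item the oracle has already supplied. Our impossibility proofs hide valuable items by truncating the objective, as in the query lower bounds of Kuhnle (2021) and Li et al. (2022). Section 4 combines the table of Golovin et al. (2009) with the method of Ene and Nguyen (2019), who guess marginal values and take the lightest item that attains them. Branching over the entries of such a table also appears in arXiv:2612.42921, for matroid intersections.

## 2. An optimal greedy algorithm with an approximate incremental oracle.

Algorithm 1 follows the oracle until an item $b$ does not fit. It then removes the most recently packed items until there is room for $b$.

**Algorithm 1:**

```
Input: An SMKC-instance and an α-approximate incremental oracle.
Output: A feasible set.
1  R ← empty sequence
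2  while R ≠ I do
3      b ← answer of the oracle for R
4      if w(R) + w_b ≤ B then append b to R
5      else
6          P ← longest prefix of R with w(P) + w_b ≤ B
7          return the better of R and P ∪ {b}
8  return R
```

It uses at most $K+1$ oracle calls and two value queries. With $\{b\}$ in place of $P\cup\{b\}$ it is Wolsey's algorithm, for which the following is known.

**Theorem 1.** *(Münch and Raach 2025, Theorem 4) With an α-approximate incremental oracle, Wolsey's algorithm has approximation factor $1-e^{-\gamma/\alpha}$, where $\gamma\in[0,1]$ solves $e^{\gamma/\alpha}=1+\frac{1-\gamma}{\alpha}$.*

We credit each item with its marginal gain at the time of its selection.

**Definition 4.** *For a sequence $S=(S_1,S_2,\dots)$ of distinct items, let $S_{\le t}:=\{S_1,\dots,S_t\}$. Position $t$ has **score** $v_t:=f(S_t|S_{\le t-1})$ and weight $\omega_t:=w_{S_t}$. For a set $Q$ of positions, $v(Q)$ and $\omega(Q)$ denote the corresponding sums.*

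The next lemma collects the standard greedy estimates.

**Lemma 1.** *For every set $Q$ of positions, $f(\{S_t:t\in Q\})\ge v(Q)$. If $S_t$ is an α-approximate answer for $S_{\le t-1}$, then*
$$v_t\ge\frac{\omega_t}{\alpha B}\big(\mathrm{Opt}-f(S_{\le t-1})\big) \tag{1}$$
*and*
$$f(S_{\le t})\ge\frac{\omega_t}{\alpha B}\,\mathrm{Opt}. \tag{2}$$

*Proof.* Insert the items at the positions of $Q$ in their order. By submodularity, each gains at least its score.

Let $T$ be an optimal solution and $R=S_{\le t-1}$. Then
$$\mathrm{Opt}-f(R)\le\sum_{o\in T\setminus R}f(o|R)\le\alpha\frac{v_t}{\omega_t}\,w(T)\le \alpha B\frac{v_t}{\omega_t},$$
which is (1). With $\lambda=\omega_t/(\alpha B)\le1$, it follows that $f(S_{\le t})\ge(1-\lambda)f(R)+\lambda\,\mathrm{Opt}\ge\lambda\,\mathrm{Opt}$. □

If the packed set has small value, then (2) forces all its items to be light. Consequently $P\cup\{b\}$ fills most of the knapsack.

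**Theorem 2.** *Algorithm 1 has approximation factor $\rho(\alpha)$. For every $\alpha\ge1$, this is strictly larger than the factor in Theorem 1.*

*Proof.* The number $\rho=\rho(\alpha)$ is the unique solution in $(0,1)$ of
$$\alpha\rho+\frac{\alpha\rho}{1-\rho}=1. \tag{3}$$
Scale so that $B=\mathrm{Opt}=1$. If Line 8 is reached, the output is optimal. Otherwise, consider $R$, $P$, and $b$ in Line 7, and suppose that $f(R)<\rho$.

By (2), every item of $R$ weighs less than $\alpha\rho$. Since $P\ne R$, and the item following $P$ does not fit together with $P\cup\{b\}$, we have $w(P\cup\{b\})>1-\alpha\rho$. By (1), every position of the sequence $(R,b)$ satisfies $v_t\ge\omega_t(1-\rho)/\alpha$. Lemma 1 and (3) now give
$$f(P\cup\{b\})\ge\frac{(1-\alpha\rho)(1-\rho)}{\alpha}=\rho.$$

For the comparison, put $\mu=1-e^{-\gamma/\alpha}\in(0,1)$. Then $\gamma=-\alpha\ln(1-\mu)>\alpha\mu$, and the equation for $\gamma$ reads $1-\gamma=\frac{\alpha\mu}{1-\mu}$. Hence $\alpha\mu+\frac{\alpha\mu}{1-\mu}<1$. The left-hand side of (3) is increasing in $\rho$, so $\mu<\rho$. □

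We turn to the matching upper bound. For later use, we allow varying parameters.

**Lemma 2.** *Let $r\in(0,1)$ and $0<x\le y\le1$ satisfy*
$$x+y>1,\qquad x\le\alpha_0r,\qquad y\le\frac{\alpha_kr}{1-kr}\quad\text{for all integers }1\le k<\frac1r.$$
*Then no sublinear algorithm using an oracle with parameters $\alpha_0,\alpha_1,\dots$ has an approximation factor larger than $r$. This holds even if oracle calls are not counted.*

*Proof.* After decreasing $x$ and $y$ slightly, we may assume that they are rational. We use capacity $1$; a scaling independent of $n$ makes all weights integers.

Let $L=\lceil1/r\rceil$ and $I=\{1,\dots,n\}$ with $n>L$. Item $1$ has weight $x$, items $2,\dots,L$ have weight $y$, and all others have weight $1$. No two items fit together. Define $f_0(X)=\min\{1,r|X|\}$ and, for $o>L$,
$$f_o(X)=\begin{cases}1&\text{if }o\in X,\\ f_0(X)&\text{otherwise.}\end{cases}$$
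These are nonnegative additive functions truncated at $1$, hence monotone and submodular. The optimal value for $f_o$ is $1$.

For each of these functions, the oracle answers with the smallest item $i\notin R$. This is a lightest item outside $R$, so the answer is exact for $f_0$. We check that it is admissible for $f_o$.

If $f_o(R)=1$, all marginal gains vanish. Otherwise $o\notin R$ and $k:=|R|<1/r$, so $i\le L$. All items outside $R\cup\{o\}$ have marginal gain $\min\{r,1-kr\}$. It therefore suffices to compare $i$ with $o$, whose gain per unit of weight is $1-kr$. If $1-kr\le r$, then $i$ is at least as good as $o$. If $1-kr>r$, the hypotheses give $r/w_i\ge(1-kr)/\alpha_k$, because $w_i=x$ for $k=0$ and $w_i\le y$ for $k\ge1$.

Thus the oracle's answers do not depend on $o$. A value query $X$ distinguishes $f_o$ from $f_0$ only if $o\in X$ and $|X|<L$. Fix the random choices of an algorithm that makes at most $q$ value queries, and run it on $f_0$. At most $qL+1$ items occur in its output or in queried sets of size less than $L$. For every other $o>L$, the run on $f_o$ is identical and returns value at most $r$.

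Averaging over $o$ and the random choices shows that, for some $o$, the expected value is at most $r+\frac{qL+1}{n-L}$. For $q=o(n)$, this tends to $r$. □

**Theorem 3.** *No sublinear algorithm with an α-approximate incremental oracle has an approximation factor larger than $\rho(\alpha)$.*

*Proof.* Let $\rho(\alpha)<r<1$, and put $x=\min\{1,\alpha r\}$ and $y=\min\{1,\frac{\alpha r}{1-r}\}$. By (3), $x+y>1$. Apply Lemma 2 with $\alpha_k=\alpha$ for all $k$, and let $r$ tend to $\rho(\alpha)$. □

The oracle in Lemma 2 always returns a lightest available item. Theorem 3 therefore remains true if the oracle can be restricted to items that fit into the remaining capacity.

## 3. An optimal greedy algorithm with an oracle of increasing accuracy.

In this section, the oracle has parameters $\alpha_0\ge\alpha_1\ge\dots\ge1$. In a greedy run, iteration $t$ thus has accuracy $\alpha_{t-1}$.

Algorithm 2 selects $k$ items before it starts to count weight, so that it reaches accuracy $\alpha_k$. It builds two sequences $G$ and $H$. The **tail** of $G$ consists of its positions $t>k$, and the **tail** of $H$ of its positions $t\ge k$. A **candidate** is a set of positions in one sequence that consists of a possibly empty interval and at most one further position. A set $Q$ of positions is feasible if $\omega(Q)\le B$. Scores are always taken in the sequence concerned.

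**Algorithm 2:**

```
Input: An SMKC-instance, an incremental oracle, and an integer k ≥ 1.
Output: A feasible set.
1  G ← empty sequence
2  while G ≠ I and the tail of G is feasible do
3      append to G the answer of the oracle for G
4  if |G| > k then H ← (G_1, …, G_{k−1}, G_{k+1}) else H ← G
5  while H ≠ I and the tail of H is feasible do
6      append to H the answer of the oracle for H
7  return the items of a feasible candidate of maximum score
```

It uses $O(k+K)$ oracle calls and value queries.

**Definition 5.** *For $k\ge1$, let $\sigma_k$ and $\tau_k$ be the unique solutions $r\in(0,1/k)$ of*
$$\frac{\alpha_kr}{1-kr}=\frac12\qquad\text{and}\qquad\alpha_0r+\frac{\alpha_kr}{1-kr}=1,$$
*respectively. Explicitly, with $s_k=\alpha_0+\alpha_k+k$,*
$$\sigma_k=\frac1{2\alpha_k+k},\qquad\tau_k=\frac2{s_k+\sqrt{s_k^2-4k\alpha_0}}.$$

**Theorem 4.** *Algorithm 2 has approximation factor $\max\{\sigma_k,\tau_k\}$.*

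*Proof.* Scale so that $B=\mathrm{Opt}=1$. Put $r=\max\{\sigma_k,\tau_k\}$ and $y=\frac{\alpha_kr}{1-kr}$. Then $\frac12\le y<1$, and hence $(k+1)r<1$. By Lemma 1, it suffices to find a feasible candidate of score at least $r$. Suppose that there is none. In particular, every single position has score less than $r$.

Both tails are infeasible. Indeed, a sequence with a feasible tail lists all of $I$, and summing its scores would give $f(I)<(k+1)r<1$. In particular, $|G|>k$.

Call a position $t$ *dense* if $\omega_t\le\frac yr v_t$. We use two facts, valid in either sequence $S$. The first follows from (1), and the second from the definition.

* **(D1)** If $t>k$ and $f(S_{\le t-1})\le kr$, then $t$ is dense.
* **(D2)** A set of dense positions with score less than $r$ has weight less than $y$.

*Case 1: $r=\sigma_k$.* Here $y=\frac12$. Position $k+1$ of $G$ is dense by (D1). The same item has at least the same score at position $k$ of $H$, so that position is dense as well.

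Suppose that the positions $k,\dots,t$ of $H$ are dense and form a feasible set, where $t<|H|$. Their score is less than $r$, so their weight is less than $\frac12$ by (D2). Also $f(H_{\le t})<(k-1)r+r=kr$. Hence position $t+1$ is dense, and it weighs less than $\frac12$. Thus $\{k,\dots,t+1\}$ is feasible. By induction, the tail of $H$ is feasible, a contradiction.

In the remaining cases, $r=\tau_k>\sigma_k$, and we work in $G$. Put $x=\alpha_0r=1-y<\frac12$. Let $b$ be the first position with $f(G_{\le b})\ge r$. It exists, since otherwise the tail would be feasible by (D1) and (D2). All answers are $\alpha_0$-approximate, so (2) and (1) give
$$\omega_t<x\quad(t<b),\qquad\qquad\omega_t\le\frac{x}{r(1-r)}\,v_t\quad(t\le b). \tag{4}$$

*Case 2: $r>\sigma_k$ and $k=1$.* Position $1$ is dense because $\omega_1\le\alpha_0v_1=\frac xr v_1$. Positions $2,\dots,b$ are dense by (D1). Start with $\{b\}$ and add $1,\dots,b-1$ in this order. Whenever the current set is feasible, it is a candidate of score less than $r$, so it weighs less than $y$. By (4), it remains feasible after the next addition. Thus $\{1,\dots,b\}$ is a feasible candidate of score at least $r$, a contradiction.

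*Case 3: $r>\sigma_k$ and $k\ge2$.* From $1-x=y\ge\frac r{1-2r}$, we get
$$1-r\ge\frac{2-x}{3-2x}\ge\frac{3x}2,$$
where the last inequality is equivalent to $(1-2x)(4-3x)\ge0$. By (4), therefore, $\omega_t\le\frac{2}{3r}v_t$ for $t\le b$.

We claim that some position $a<b$ has $v_a\ge r/2$. Otherwise, take the smallest $p$ with $v(\{1,\dots,p\})+v_b\ge r$. Then $1\le p<b$, and the candidate $\{1,\dots,p\}\cup\{b\}$ has score in $[r,3r/2)$. Its weight is less than $1$, which contradicts our assumption. This proves the claim, and (4) gives $\omega_a<x$.

Moreover,
$$v(\{1,\dots,k\}\setminus\{a\})\le(k-1)r. \tag{5}$$
For $a\le k$, the set has only $k-1$ positions. For $a>k$, we have $k<b$, so its score is less than $r\le(k-1)r$.

Let $Q_t=\{k+1,\dots,t\}\setminus\{a\}$. We show by induction on $t=k,\dots,|G|$ that all positions of $Q_t$ are dense and that $Q_t\cup\{a\}$ is feasible. This is clear for $t=k$, and the step is trivial if $t+1=a$.

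So let $t+1\ne a$. The feasible candidate $Q_t\cup\{a\}$ has score less than $r$. Hence $v(Q_t)<r/2$ and, by (5), $f(G_{\le t})<kr$. Position $t+1$ is therefore dense and weighs less than $y$. Consequently $\{a,t+1\}$ is a feasible candidate, which forces $v_{t+1}<r/2$. Now $v(Q_{t+1})<r$, and (D2) yields $\omega(Q_{t+1})+\omega_a<y+x=1$. This completes the induction.

For $t=|G|$, we find that the tail of $G$ is feasible, a contradiction. □

Since $\sigma_k,\tau_k<1/k$, the maximum
$$\rho^*:=\max_{k\ge1}\ \max\{\sigma_k,\tau_k\}$$
is attained at some $k<1/\sigma_1=2\alpha_1+1$. For this $k$, Algorithm 2 is optimal.

**Theorem 5.** *For an oracle with parameters $\alpha_0\ge\alpha_1\ge\cdots$, the largest approximation factor of a sublinear algorithm is $\rho^*$.*

*Proof.* Theorem 4 attains $\rho^*$. Let $\rho^*<r<1$, and let $Y$ be the minimum of $\frac{\alpha_kr}{1-kr}$ over the integers $1\le k<1/r$. At a minimizing $k$, the inequalities $r>\sigma_k$ and $r>\tau_k$ give $Y>\frac12$ and $\alpha_0r+Y>1$. Thus $y=\min\{1,Y\}$ and $x=\min\{\alpha_0r,y\}$ satisfy the hypotheses of Lemma 2. Let $r$ tend to $\rho^*$. □

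If $\alpha_1=\alpha_2=\cdots$, then $\sigma_k$ and $\tau_k$ decrease in $k$. This gives the following special case.

**Corollary 1.** *For the parameters $\alpha,1,1,\dots$, the largest approximation factor of a sublinear algorithm is $\max\big\{2/(\alpha+2+\sqrt{\alpha^2+4}),\ 1/3\big\}$.*

For these parameters, Münch and Raach (2025, Theorem 6) guarantee the minimum over $\lambda\in(0,1]$ of $\frac{1-x}{2-x}$, where $x\in[0,1]$ solves $2-x=\frac{\alpha}{\alpha-\lambda x}e^{(1-\lambda)x}$. At $\lambda=1$, the value $r=\frac{1-x}{2-x}$ satisfies $x=\alpha r$ and $1-x=\frac r{1-r}$, so it equals $\tau_1$. Their guarantee is therefore at most $\tau_1$, the first term in Corollary 1, which falls below $1/3$ for $\alpha>3/2$ and tends to zero.

## 4. A greedy algorithm with an approximate oracle for ranges of weights.

In Lemma 2, lighter items keep the oracle from revealing a heavy one. We now let the algorithm exclude items by weight. Throughout this section, the weights and $B$ are integers.

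**Definition 6.** *A list of sets $R^1,\dots,R^s$ defines the **averaged gain** $g(X)=\frac1s\sum_{l=1}^sf(X|R^l)$. Given such a list and an interval $J$, an **α-approximate averaging range oracle** returns an item $i$ with $w_i\in J$ and*
$$\frac{g(i)}{w_i}\ge\frac1\alpha\,\frac{g(o)}{w_o}\qquad\text{for all }o\text{ with }w_o\in J.$$
*It may answer "none" if no such $o$ has $g(o)>0$. This counts as $s$ calls. A **range oracle** accepts only $s=1$.*

A range oracle is just the oracle of Definition 2 with its choice confined to a weight class. For a weighted coverage function, averaging only changes the profits of the elements to be covered. A range oracle that handles arbitrary profits is then already an averaging one.

An averaged gain $g$ is normalized, monotone, and submodular, with $g\le f$. Furthermore, $g(\cdot|Y)$ is the averaged gain of the sets $R^l\cup Y$.

Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$. A range oracle with $J=[1,B]$ can serve in Algorithm 1, since any item outside $R$ is admissible when all gains vanish. The output of Algorithm 1 has a value $A$ with $\mathrm{Opt}/(3\alpha)\le A\le\mathrm{Opt}$. Put
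$$h=\Big\lceil\frac{4m}\varepsilon\Big\rceil,\qquad\delta=\frac{\varepsilon}{4m(h+1)},\qquad\Delta=\delta A,\qquad\Lambda=\Big\lceil\frac{3\alpha}\delta\Big\rceil.$$
Then $\Delta\le\delta\,\mathrm{Opt}$ and $\Lambda\Delta\ge\mathrm{Opt}$. Constants hidden in $O(\cdot)$ may depend on $\alpha$, $m$, and $\varepsilon$.

We cannot enumerate the items of an optimal solution, but we can compute short lists of substitutes for them.

**Lemma 3.** *Let $g$ be an averaged gain of $s$ sets. With $O(s\log(2B))$ oracle calls and value queries, one can compute a list $\mathcal L(g)$ of at most $\Lambda+1$ sets, including $\emptyset$, such that for every item $o$ some $X\in\mathcal L(g)$ satisfies*
$$w(X)\le w_o\qquad\text{and}\qquad g(X)\ge\frac{g(o)}\alpha-2\delta\,\mathrm{Opt}.$$

*Proof.* Partition $\{1,\dots,B\}$ into $O(\log(2B))$ intervals, called windows, in each of which any two numbers differ by a factor of at most $1+\delta$.

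Fix $\ell\in\{1,\dots,\Lambda\}$, and call an item *good* if its value under $g$ is at least $\ell\Delta$. A call on a subinterval $J$ of a window *succeeds* if it returns an item $i$ with $g(i)\ge\frac{\ell\Delta}{\alpha(1+\delta)}$. The call must succeed if some good item has its weight in $J$.

Test the windows in increasing order. If no call succeeds, there is no good item. Otherwise, let $J$ be the first successful window and store its answer. While $|J|>1$, split $J$ into two halves and test the lower one. On success, keep the lower half and store the new answer. On failure, keep the upper half.

Throughout, no good item is lighter than $\min J$, and the stored item weighs at most $\max J$. Hence the final stored item $i_\ell$ is no heavier than any good item.

The list consists of $\emptyset$ and the sets $\{i_\ell\}$. Given $o$, put $\ell=\lfloor g(o)/\Delta\rfloor\le\Lambda$. Take $X=\{i_\ell\}$, or $X=\emptyset$ if $\ell=0$. Then $w(X)\le w_o$ and
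$$g(X)\ge\frac{g(o)-\Delta}{\alpha(1+\delta)}\ge\frac{g(o)}\alpha-\delta g(o)-\Delta\ge\frac{g(o)}\alpha-2\delta\,\mathrm{Opt}.\qquad\square$$

**Lemma 4.** *Let $g$ be an averaged gain of $s$ sets, and let $u\ge0$. With $O(sK)$ oracle calls and value queries, one can compute a list $\mathcal L(g,u)$ of at most $\Lambda+1$ sets with the following property. If all items of $U\subseteq I$ weigh at most $u$ and $w(U)/m+u\le B$, then some $X\in\mathcal L(g,u)$ satisfies*
$$w(X)\le\frac{w(U)}m+u\qquad\text{and}\qquad g(X)\ge\frac{g(U|X)}{\alpha m}-2\delta\,\mathrm{Opt}.$$

*Proof.* Starting with the empty sequence $Y$, repeatedly append the answer for $g(\cdot|Y)$ and the range $[1,u]$. Stop when $w(Y)\ge B$ or the oracle supplies no item of positive gain. For each $\ell\in\{0,\dots,\Lambda\}$, list the shortest prefix whose value under $g$ is at least $\ell\Delta$, if there is one.

For $U=\emptyset$, take $X=\emptyset$. Otherwise, let $Z$ be the shortest prefix of weight at least $w(U)/m$, or the whole sequence if no such prefix exists. In both cases $w(Z)\le w(U)/m+u\le B$.

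In the first case, each item of $Z$ had gain per unit of weight at least $\frac{g(U|Z)}{\alpha w(U)}$ when it was selected. In the second case, no item of weight at most $u$ has positive gain, so $g(U|Z)=0$. Either way, $g(Z)\ge\frac{g(U|Z)}{\alpha m}$.

Since $Z$ is feasible, $\ell=\lfloor g(Z)/\Delta\rfloor\le\Lambda$. The prefix $X$ listed for this $\ell$ satisfies $X\subseteq Z$ and $g(X)\ge g(Z)-\Delta$. It follows that $g(U|X)\le g(U|Z)+\Delta$, and thus $g(X)\ge\frac{g(U|X)}{\alpha m}-2\Delta$. □

Algorithm 3 fills a table of sets $X_{p,j}$ with rows $p=1,\dots,m$ and columns $j=0,\dots,h$. Unfilled cells count as empty. Each vector $\chi\in\{1,\dots,m\}^h$ selects all of column $0$ and one cell from every other column:
$$S(\chi)=\bigcup_{p=1}^mX_{p,0}\ \cup\ \bigcup_{j=1}^hX_{\chi_j,j}.$$

**Algorithm 3:**

```
Input: An SMKC-instance with integer weights, an oracle, m, and ε.
Output: A feasible set.
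1  run Algorithm 1 to obtain A
2  for each u ∈ {0, 1, 2, 4, 8, …} with u ≤ B do
3      start with an empty table
4      for p = 1, …, m do
5          g ← average of f(·|S(χ)) over all χ
6          branch over all choices of X_{p,0} from L(g,u)
7          for j = 1, …, h do
8              g ← average of f(·|S(χ)) over all χ with χ_j = p
9              branch over all choices of X_{p,j} from L(g)
10 return the best feasible set S(χ) over all completed tables and all χ
```

**Theorem 6.** *Algorithm 3 is deterministic, uses $O((K+\log(2B))\log(2B))$ oracle calls and value queries, and has approximation factor*
$$1-\Big(1+\frac1{\alpha m}\Big)^{-m}-\varepsilon.$$
*In particular, for every $\varepsilon>0$, sublinear algorithms achieve $\frac1{1+\alpha}-\varepsilon$ with a range oracle and $1-e^{-1/\alpha}-\varepsilon$ with an averaging range oracle.*

*Proof.* For each $u$, the search tree has depth $m(h+1)$ and at most $\Lambda+1$ children per node. Each average involves at most $m^h$ sets. Lemmas 3 and 4 therefore give the query bound. For $m=1$, each average involves a single set, so a range oracle suffices. The last assertion follows by taking $m$ large and halving $\varepsilon$. It remains to prove the displayed factor.

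We first decompose an optimal solution $T$. Order it as $o_1,o_2,\dots$, each time choosing an item of $T$ with the largest marginal gain to its predecessors. For $1\le j\le h$, put $U_j=\{o_j\}$, or $U_j=\emptyset$ if $j>|T|$. The gain of any remaining item to $U_1\cup\dots\cup U_h$ is at most each of the first $h$ gains, hence at most $\mathrm{Opt}/h$.

Discard the $2m$ heaviest remaining items, or all of them if there are fewer. Call the rest $U_0$, and let $U=U_0\cup\dots\cup U_h$. Then
$$f(U)\ge\Big(1-\frac{2m}h\Big)\mathrm{Opt}\ge\Big(1-\frac\varepsilon2\Big)\mathrm{Opt}.$$
If $U_0=\emptyset$, let $u=0$. Otherwise, let $u$ be the smallest power of two that is at least the largest weight in $U_0$. In that case, each of the $2m$ discarded items weighs more than $u/2$. Hence in both cases
$$w(U)+mu\le B. \tag{6}$$

For this $u$, follow the branch that uses the sets given by Lemma 4 for $U_0$ in column $0$, and the sets given by Lemma 3 for $o_j$ in column $j\ge1$. Use $\emptyset$ if $U_j=\emptyset$. In this branch, column $0$ has total weight at most $w(U_0)+mu$, and each cell of column $j\ge1$ weighs at most $w(U_j)$. By (6), all sets $S(\chi)$ are feasible.

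Let $\chi$ be uniformly random. Write $S^p(\chi)$ for the selected set after row $p$ has been filled, and put $F_p=\mathbb E\,f(S^p(\chi))$, with $F_0=0$. We claim that filling cell $(p,j)$ increases $\mathbb E\,f(S(\chi))$ by at least
$$\frac1{\alpha m}\,\mathbb E\,f\big(U_j\,\big|\,S^p(\chi)\big)-2\delta\,\mathrm{Opt}. \tag{7}$$

For $j=0$, the increase is $g(X_{p,0})$. By submodularity, $g(U_0|X_{p,0})\ge\mathbb E\,f(U_0|S^p(\chi))$, so Lemma 4 gives (7).

For $j\ge1$, the increase is $g(X_{p,j})/m$. Just before the cell is filled, let $S^-(\chi)$ be the union of the selected cells outside column $j$. This set does not depend on $\chi_j$, equals $S(\chi)$ if $\chi_j=p$, and is contained in $S^p(\chi)$. Therefore
$$g(U_j)=\mathbb E\,f(U_j|S^-(\chi))\ge\mathbb E\,f(U_j|S^p(\chi)),$$
and Lemma 3 gives (7).

Summing (7) over $j$ and using subadditivity and monotonicity, we obtain
$$F_p-F_{p-1}\ge\frac{f(U)-F_p}{\alpha m}-\frac{\varepsilon}{2m}\mathrm{Opt}.$$
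With $\theta=(1+\frac1{\alpha m})^{-1}$, this implies
$$f(U)-F_p\le\theta\big(f(U)-F_{p-1}\big)+\frac\varepsilon{2m}\mathrm{Opt}.$$
By induction,
$$F_m\ge(1-\theta^m)f(U)-\frac\varepsilon2\mathrm{Opt}\ge(1-\theta^m-\varepsilon)\mathrm{Opt}.$$
At least one of the feasible sets $S^m(\chi)$ has value $F_m$ or more. □

The constant in the query bound grows exponentially in $1/\varepsilon$, so Algorithm 3 is mainly of theoretical interest. Its limiting factor cannot be improved.

**Theorem 7.** *No sublinear algorithm with an α-approximate averaging range oracle has an approximation factor larger than $1-e^{-1/\alpha}$, even for unit weights.*

*Proof.* Fix $B\ge2$ and $\eta\in(0,1)$, give all items weight $1$, and put $\kappa=1-\frac1{\alpha B}$. For $T=\emptyset$ and for each $T\subseteq I$ with $|T|=B$, define
$$f_T(X)=\min\Big\{1-\eta,\ 1-\Big(1-\frac{|X\cap T|}B\Big)\kappa^{|X\setminus T|}\Big\}.$$
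The second term is the probability of a union of events. The items of $T$ represent disjoint events of probability $1/B$. The other items represent events of probability $1/(\alpha B)$ that are independent of these and of each other. Hence $f_T$ is normalized, monotone, and submodular. For $|T|=B$, its optimal value is $1-\eta$.

Choose an integer $L\ge B$ with $\kappa^{L-B}\le\eta$, and call a set *small* if it has fewer than $L$ items. Every other set has value $1-\eta$ under every $f_T$.

The oracle answers "none" if $1\notin J$. Otherwise, let $i$ be the first item, in a fixed order, outside all small sets of the submitted list. If $i$ exists and $T$ avoids both $i$ and these small sets, the oracle returns $i$. In all other cases it returns an exact maximizer.

To see that the answer $i$ is admissible, consider a set $R$ of the list. If $R$ is not small, all gains to $R$ vanish. If $R$ is small, put $d=1-\eta-f_T(R)$ and $z=\kappa^{|R|}/B$. Every item gains at most $\min\{d,z\}$, while $i$ gains $\min\{d,z/\alpha\}\ge\frac1\alpha\min\{d,z\}$. This comparison is preserved under averaging.

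Fix the random choices of an algorithm with at most $q=o(n)$ queries and calls. Take $n>qL$, so that $i$ always exists, and run the algorithm on $f_\emptyset$. At most $qL+B$ items occur in small submitted sets, in answers, or in the output. A uniformly random $T$ of size $B$ avoids all of them with probability at least $1-B(qL+B)/n$. In that event, the run on $f_T$ is identical and returns value at most $1-\kappa^B$.

As $n\to\infty$, we see that the approximation factor is at most $(1-\kappa^B)/(1-\eta)$. Now let $\eta\to0$ and $B\to\infty$. □

## 5. Conclusion.

We determined the optimal approximation factor of sublinear algorithms for SMKC with an incremental oracle of constant or increasing accuracy. For averaging range oracles, we showed that the threshold is $1-e^{-1/\alpha}$.

For range oracles without averaging, our results place the threshold between $\frac1{1+\alpha}$ and $1-e^{-1/\alpha}$. The ratio of these bounds tends to $1$ as $\alpha$ grows, but the exact value remains open. We also do not know whether the number of queries in Theorem 6 can be made polynomial in $1/\varepsilon$.
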